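\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Peel}{\mathsf{Peel}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{No-wait Scheduling beyond Power-of-Two Periods\\ for Time-Sensitive Networks with Daisy-Chain Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study periodic streams of unit-length frames on a daisy chain, where each stream sends one frame in each of its period windows and no frame may wait in a switch. Li, Liu, Liu and Wang proved that, when all periods are powers of two, a schedule exists exactly when the maximum port utilization $U$ is at most $1$. They left general periods open.

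We show that, for arbitrary integer periods and chains of any length, a schedule exists whenever $U\le 1-C\log_2\hat p/\sqrt{\hat p}$. Here $\hat p$ is the smallest period that is not a power of two and $C$ is an absolute constant. If the periods can be covered by $w$ divisibility chains and the smallest is $p$, then $U\le 1-13w(w-1)/p$ also suffices. Each condition contains the power-of-two theorem as a special case. Any entry of the schedule can be computed in time polynomial in the network size, the number of streams and the largest period. In the other direction, deciding schedulability is strongly NP-complete for two periods in any fixed ratio such that neither divides the other, and spare capacity $\Omega(\log p/p)$ can be necessary for arbitrary periods.
\end{abstract}

\section{Introduction}
Control systems in trains, cars and factories exchange periodic messages with hard deadlines. \emph{Time-Sensitive Networking} (TSN) lets such traffic run over Ethernet by synchronizing the devices and transmitting according to a precomputed schedule. In a \emph{no-wait} schedule \cite{durr}, every frame crosses the network without queuing. The \emph{daisy chain}, in which the switches form a line, is a basic topology on which to ask when such schedules exist.

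A stream of period $p_s$ takes a fraction $1/p_s$ of each port on its route. A necessary condition is therefore that the maximum port utilization $U$ is at most $1$. On a single port this is also sufficient \cite{liu}. Li, Liu, Liu and Wang \cite{source} proved that it is sufficient on a daisy chain when every period is a power of two. Their algorithm repeatedly halves the time axis and uses total unimodularity to divide the frames between the halves. They left open whether general periods admit an efficient algorithm.

With general periods, the time windows of different streams cross, and halving no longer applies directly. The standard remedy is to shrink each window to an aligned interval whose length is a power of two. More than a quarter of the window survives, so $U\le 1/4$ suffices. Bar-Noy et al.\ \cite{barnoy} lose a similar constant factor when scheduling persistent tasks with an interval conflict graph. For a crossbar switch, Giles and Hajek \cite{giles} obtained utilization $1$ for periods that divide one another and $1/4$ for general periods.

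Stronger guarantees are known for other conflict structures. Full utilization is attainable when the conflict-free sets form a matroid \cite{mendoza}, which in general they do not on a daisy chain. For pinwheel scheduling, where the windows slide but there is only one resource, utilization $1-O(1/\sqrt p)$ suffices if all periods are at least $p$ \cite{gasieniec}. We know of no earlier guarantee tending to $1$ for general periods on daisy chains of unbounded length. On the hardness side, coloring an interval graph with a prescribed range of colors for each vertex is NP-complete \cite{bonomo}, but the ranges there need not come from periodic streams.

\vspace{2ex}
\noindent\textbf{Our Contribution.} We work in the model of \cite{source} and allow arbitrary integer periods. Let $p$ be the smallest period, $\hat p$ the smallest period that is not a power of two, and $w$ the least number of divisibility chains that cover the periods. Our main result (Theorem \ref{thm:main}) is that a no-wait schedule exists whenever
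\[
U\le 1-\min\left\{\frac{13w(w-1)}{p},\ \frac{C\log_2\hat p}{\sqrt{\hat p}}\right\},
\]
where $C$ is an absolute constant and the second term is read as $0$ if all periods are powers of two. The required spare capacity does not depend on the length of the chain or on the number of streams, and it tends to zero as $p$ grows. The first term is useful when the periods are nearly harmonic. For example, periods $p\cdot\{1,2,5,10,20,50,100\}$ have $w=2$, so for $p=1000$ a utilization of $97.4\%$ is guaranteed to be schedulable. The second term assumes nothing about divisibility. It is an asymptotic result, as our $C$ is large. Any entry of the schedule can be computed deterministically in time polynomial in the network size, the number of streams and the largest period, even if the hyperperiod is exponentially long.

We also determine when the test $U\le1$ is exact (Theorem \ref{thm:hard}). Fix a finite set $\cR$ of positive integers and let the periods come from a multiple $k\cR$. If $\cR$ is a divisibility chain, the test is exact. Otherwise schedulability is strongly NP-complete. Thus, unless $\mathrm P=\mathrm{NP}$, the exact algorithm of \cite{source} has no efficient extension even to periods $\{2k,3k\}$. Finally, spare capacity $\Omega(\log p/p)$ can be necessary, and the order $1/p$ in our first term is optimal for every sufficiently large fixed bound on $w$ (Theorem \ref{thm:lower}).

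The main new ingredient is a procedure that moves every frame into a dyadic part of its window while barely increasing the load. It offers the parts to the frame from shortest to longest. Frames are rounded together in classes, which are coarse when the offered part is short and fine when it is long.

\vspace{2ex}
\noindent\textbf{Organization.} Sections \ref{sec:model} and \ref{sec:notation} describe the model and its coloring formulation. Section \ref{sec:alg} constructs the schedules, Section \ref{sec:limits} proves the negative results, and Section \ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}
The network has $n$ switches in a line. Traffic in the two directions uses disjoint egress ports, so we consider only left-to-right traffic and number its ports $1,\dots,n-1$. A stream $s$ has a positive integer period $p_s$ and a route $\cI_s$, which is a nonempty interval of ports. Forwarding a frame takes one time slot, and a port forwards at most one frame per slot.

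A frame that never waits is described by one integer $t$, called its \emph{layer}: it occupies each port $\ell$ of its route in slot $t+\ell$. Two frames collide exactly when they have the same layer and their routes intersect. A \emph{no-wait schedule} places one frame of $s$ in the layers $ip_s,\dots,(i+1)p_s-1$, for every stream $s$ and every $i\ge0$, without collisions. As in \cite{source}, the position of the frame within this range may depend on $i$.

\section{Notations and Mathematical Modeling}\label{sec:notation}
\subsection{Notations}
Let $\cS$ be a nonempty set of streams. Its \emph{hyperperiod} $H$ is the least common multiple of the periods. Put
\[
U(\ell)=\sum_{s:\,\ell\in\cI_s}\frac1{p_s},\qquad U=\max_\ell U(\ell),\qquad p=\min_s p_s,\qquad p_{\max}=\max_s p_s .
\]
A \emph{divisibility chain} is a set of positive integers in which each element divides every larger one. Let $w$ be the least number of divisibility chains that partition the set of periods. Let $\hat p$ be the smallest period that is not a power of two, if there is one.

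For integers $r\le d$, the interval $[r,d)$ consists of the layers $r,\dots,d-1$. A \emph{$q$-cell} is an interval $[iq,(i+1)q)$ with $i$ an integer. It is \emph{dyadic} if $q$ is a power of two.

\subsection{The coloring problem}
Stream $s$ has one \emph{job} for each $p_s$-cell in $[0,H)$. This cell is the \emph{window} $W_j$ of the job $j$, and the job has route $\cI_s$. For a set $F$ of jobs, $F(\ell)$ denotes the jobs of $F$ whose route contains $\ell$.

A \emph{good coloring} gives each job a color in its window so that jobs with intersecting routes get different colors. Reading colors as layers and repeating with period $H$, we see that a no-wait schedule exists if and only if a good coloring does \cite[Theorem 3.1]{source}. Since $H\cdot U(\ell)$ jobs use port $\ell$, this requires $U\le1$.

\section{Algorithm Design}\label{sec:alg}
Our algorithms repeatedly narrow the interval in which a job may be placed. Every step uses the following standard rounding fact.

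\begin{lemma}\label{lem:round}
Given a set $F$ of jobs and a rational $x\in[0,1]^F$, one can find in polynomial time $y\in\{0,1\}^F$ such that $y_j=x_j$ whenever $x_j\in\{0,1\}$, and $\big|\sum_{j\in F(\ell)}(y_j-x_j)\big|<1$ for every port $\ell$.
\end{lemma}
\begin{proof}
The port--job incidence matrix $A$ has consecutive ones in each column, so it is totally unimodular \cite{fulkerson}. The polytope given by $\lfloor x\rfloor\le y\le\lceil x\rceil$ and $\lfloor Ax\rfloor\le Ay\le\lceil Ax\rceil$ contains $x$ and has integral vertices. Take any vertex.
\end{proof}

Part (a) of the next lemma is known as balanced interval coloring \cite{antoniadis}. Part (b) is an analogue of an edge-splitting theorem of Correa and Goemans \cite{correa}.

\begin{lemma}\label{lem:split}
Let $F$ be a set of jobs and $m\ge1$.
\begin{itemize}
\item[(a)] There is a partition $F_1,\dots,F_m$ of $F$ with $|F_i(\ell)|\le\lceil|F(\ell)|/m\rceil$ for all $i,\ell$.
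\item[(b)] For positive rationals $\theta_1,\dots,\theta_m$ with sum $1$, there is a partition with $|F_i(\ell)|\le\theta_i|F(\ell)|+4$ for all $i,\ell$.
\end{itemize}
Parts may be empty. Each partition is found with $m-1$ applications of Lemma \ref{lem:round}.
\end{lemma}
\begin{proof}
(a) Let $c=\lceil|F(\ell)|/m\rceil$. Round the constant vector $1/m$ and let $F_1$ be the selected jobs. At port $\ell$, fewer than $c+1$ jobs are selected and fewer than $(m-1)c+1$ remain. Apply induction to the remaining jobs.

(b) Build a Huffman tree on the weights $\theta_i$ by repeatedly merging the two lightest trees. Let $\theta_v$ be the total weight below node $v$. Put $F$ at the root. Divide the set $F_v$ at each node between its children by rounding the constant vector $\theta_u/\theta_v$, where $u$ is one of the children. For both children $u$,
\[
|F_u(\ell)|/\theta_u\le|F_v(\ell)|/\theta_v+1/\theta_u .
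\]
If $v_0,v_1,\dots$ is the path from leaf $i$ to the root, this gives $|F_i(\ell)|\le\theta_i|F(\ell)|+\sum_k\theta_{v_0}/\theta_{v_k}$. When $v_k$ is merged, every tree not involved in that merge weighs at least $\theta_{v_k}$. The sibling of $v_{k+1}$ is a union of such trees, so $\theta_{v_{k+2}}\ge2\theta_{v_k}$. Hence the sum is at most $1+1+\frac12+\frac12+\dots=4$.
\end{proof}

\subsection{Baby case: when the periods form one divisibility chain}
We begin with the direct extension of the halving argument of \cite{source}, stated in a form that we will reuse.

\begin{lemma}\label{lem:descent}
Let $q_0<\dots<q_m$ be a divisibility chain. Suppose each job $j\in F$ has been given an interval $D_j$ that is a $q_k$-cell for some $k$. Then each job can be moved to a $q_0$-cell inside $D_j$ so that every $q_0$-cell $X$ receives, at every port $\ell$, at most
\begin{equation}\label{eq:descent}
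\Big\lceil\,|X|\sum_{j\in F(\ell):\,D_j\supseteq X}\frac1{|D_j|}\Big\rceil
\end{equation}
jobs.
\end{lemma}
\begin{proof}
Put each job in $D_j$. For $k=m,\dots,1$, distribute the jobs in each $q_k$-cell among its $b=q_k/q_{k-1}$ subcells using Lemma \ref{lem:split}(a). We show that \eqref{eq:descent} bounds the content of every cell before it is split. For $q_m$-cells it is an equality. Suppose a $q_k$-cell has bound $\lceil z\rceil$. A subcell $X$ receives from it at most $\lceil\lceil z\rceil/b\rceil=\lceil z/b\rceil$ jobs at port $\ell$. Adding the number of jobs in $F(\ell)$ with $D_j=X$ gives \eqref{eq:descent} for $X$.
\end{proof}

Taking $q_0=1$ and $D_j=W_j$ gives the following.

\begin{corollary}\label{cor:chain}
If $w=1$, a good coloring exists if and only if $U\le1$.
\end{corollary}

\subsection{A few divisibility chains}
\begin{lemma}\label{lem:width}
If $U\le1-13w(w-1)/p$, a good coloring exists.
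\end{lemma}
\begin{proof}
By Corollary \ref{cor:chain} we may assume $w\ge2$. Then $13w(w-1)\ge8w^2-3w$, so
\[
\eta:=1-4w(2w-1)/p\ \ge\ U+w/p>0 .
\]
Let $q_i$ be the least period in the $i$-th chain, and let $U_i(\ell)$ be the contribution of this chain to $U(\ell)$. Apply Lemma \ref{lem:descent} to each chain separately, with $D_j=W_j$. Each $q_i$-cell then holds at most $\lceil q_iU_i(\ell)\rceil\le q_i(U_i(\ell)+1/p)$ jobs of chain $i$ at port $\ell$.

Cut $[0,H)$ into \emph{blocks} at all multiples of $q_1,\dots,q_w$. Give block $B$ the weight $\mu(B)=\max\{|B|-4w,0\}$. Each other chain makes at most $\lceil q_i/p\rceil\le2q_i/p$ cuts inside a $q_i$-cell. So the cell consists of at most $(2w-1)q_i/p$ blocks, and their total weight is at least $\eta q_i$.

Using Lemma \ref{lem:split}(b), distribute the jobs of chain $i$ in each $q_i$-cell among its blocks of positive weight, in proportion to their weights. At port $\ell$, such a block $B$ receives in total at most
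\[
\sum_{i=1}^w\left(\frac{\mu(B)}{\eta}\Big(U_i(\ell)+\frac1p\Big)+4\right)\le\mu(B)+4w=|B|
\]
jobs. Lemma \ref{lem:split}(a) with $m=|B|$ colors the jobs in $B$ with the colors of $B$ without conflicts.
\end{proof}

\subsection{General case}
For arbitrary periods, we assign to each job a dyadic interval inside its window and then apply Lemma \ref{lem:descent}. We treat one scale of periods at a time. Fix $K=2^\kappa$ with an integer $\kappa\ge5$, put $Q=K^2$, and let $F$ be a set of jobs with $Q\le|W_j|<4Q$.

\vspace{1ex}
\noindent\textbf{Pieces.} The \emph{remainder} $[r,d)$ of a job is initially the largest subinterval of $W_j$ whose endpoints are multiples of $2K$. For $g=2K,4K,\dots,2Q$ we perform two \emph{rounds of size $g$}, which affect only nonempty remainders.
\begin{itemize}
\item In the \emph{left round}, if $r$ is an odd multiple of $g$, cut off the piece $[r,r+g)$.
\item Then, in the \emph{right round}, if $d$ is an odd multiple of $g$, cut off the piece $[d-g,d)$.
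\end{itemize}
After these two rounds, a nonempty remainder has endpoints divisible by $2g$. As $|W_j|<4Q$, nothing remains after all $2(\kappa+1)$ rounds. The pieces are disjoint dyadic intervals that depend only on $W_j$.

Give a piece $P$ the weight $\omega(P)=|P|-K$, and let $Z_j^0$ be the total weight of the pieces of $j$. The initial trimming removes fewer than $4K$ layers, so $Z_j^0\ge|W_j|-(2\kappa+6)K$. Since $(2\kappa+6)/K\le1/2$, we get
\begin{equation}\label{eq:Z0}
Z_j^0\ge\frac Q2,\qquad \frac1{Z_j^0}\le\Big(1+\frac{4\kappa+12}{K}\Big)\frac1{|W_j|}.
\end{equation}
A job has at most two pieces of each length, its last piece is a longest one, and halving a length at least halves the weight. Therefore
\begin{equation}\label{eq:last}
\omega(\text{last piece of }j)\ge Z_j^0/4\ge Q/8 .
\end{equation}

\noindent\textbf{Classes.} When a piece is cut off from a job that is still unassigned, it is \emph{offered} to that job. In a round of size $g$, put
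\[
h=K^3/(4g),
\]
which is a power of two with $4\le h\le Q/8$. We divide the jobs that receive an offer into \emph{classes} according to their remainders $[r,d)$ at the start of the round. The class is determined by $(r,\lfloor d/h\rfloor)$ in a left round and by $(\lceil r/h\rceil,d)$ in a right round.

Algorithm \ref{alg:peel} rounds each class separately. The last piece of a job has $x_j=1$, so every job is eventually assigned.

\begin{algorithm}[ht]
\caption{Procedure $\Peel(F,K)$}\label{alg:peel}
\For{each of the $2(\kappa+1)$ rounds, in order}{
 \For{each class of this round, with offered piece $P$}{
  \For{each job $j$ in the class}{
   $Z_j\leftarrow$ total weight of $P$ and the later pieces of $j$\;
   $x_j\leftarrow\omega(P)/Z_j$\;}
  round $x$ to $y$ on this class by Lemma \ref{lem:round}\;
  assign $D_j\leftarrow P$ to every job with $y_j=1$\;}}
\end{algorithm}

\begin{claim}\label{cl:classes}
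Fix a round of size $g$ and a layer $t$.
\begin{itemize}
\item[(a)] Jobs in one class have the same later pieces of length at least $h$. The total weights of their later pieces differ by at most $2h$.
\item[(b)] At most $5Q/h$ classes are offered any given piece.
\item[(c)] At most $40K$ classes include a job whose remainder contains $t$.
\end{itemize}
\end{claim}
\begin{proof}
(a) If $h\le g$, then $h$ divides $r$ and $d$, so the class determines the remainder. Suppose $h>g$. The class determines $\lceil r/h\rceil$ and $\lfloor d/h\rfloor$, and rounds of size less than $h$ change neither number. So after all those rounds the remainder is $[h\lceil r/h\rceil,h\lfloor d/h\rfloor)$, read as empty if its endpoints are reversed. This determines the pieces of length at least $h$. The shorter pieces of a job have total length less than $2h$.

(b) The piece fixes one endpoint of the remainder, and the other is within distance $4Q$ on a known side. This leaves at most $4Q/h+1\le5Q/h$ classes.

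(c) In a left round, $r$ is an odd multiple of $g$ with $t-4Q<r\le t$, which gives $2Q/g$ possible pieces. The same holds in a right round, where $t<d\le t+4Q$. By (b), there are at most $10Q^2/(gh)=40K$ classes.
\end{proof}

The next lemma is the core of the paper. Long pieces are shared by a whole class, so the rounding controls their load. Short pieces are not shared, and the deduction of $K$ in their weights pays for this.

\begin{lemma}\label{lem:peel}
Suppose $U\le1$. The dyadic intervals $D_j\subseteq W_j$ computed by $\Peel(F,K)$ satisfy, for every port $\ell$ and layer $t$,
\[
\sum_{j\in F(\ell):\,t\in D_j}\frac1{|D_j|}\ \le\sum_{j\in F(\ell):\,t\in W_j}\frac1{|W_j|}+\frac{3300\,\kappa}{K}.
\]
\end{lemma}
\begin{proof}
Fix $\ell$ and $t$. Let $\rho$ be the sum on the right, so $\rho\le U\le1$. Consider the jobs $j\in F(\ell)$ that have a piece containing $t$, and call this piece $P_j$. Such a job is \emph{live} while it is unassigned and $P_j$ has not been cut off. Between rounds, let $Z_j$ be the total weight of its pieces not yet cut off, and put
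\[
\phi_j=\begin{cases}
\dfrac{\omega(P_j)}{|P_j|\,Z_j}&\text{if $j$ is live},\\[1.5ex]
1/|P_j|&\text{if $j$ has been assigned $P_j$},\\
0&\text{otherwise.}
\end{cases}
\]
At the end, $\sum_j\phi_j$ is the left-hand side of the lemma. The value $\phi_j$ changes only in a round in which $j$ is live and is offered a piece $P$. In such a round, let $Z_j$ be the weight at the start and $Z_j'=Z_j-\omega(P)=(1-x_j)Z_j$ the weight of the later pieces. There are three kinds of change.

\emph{Kind 1: $P_j\ne P$ and $|P_j|<h$.} Then $|P_j|\le h/2$, that is, $g\le K^3/(8|P_j|)$. The pieces cut off from $j$ up to and including this round weigh less than
\[
4g\le\frac{K^3}{2|P_j|}\le\frac{K}{|P_j|}Z_j^0,
\]
by \eqref{eq:Z0}. Hence $Z_j'\ge Z_j^0\,\omega(P_j)/|P_j|$, and $\phi_j\le1/Z_j^0$ after the round. The same bound holds initially. Since $h$ never increases, all changes of kind 1 to $\phi_j$ precede all its other changes. So the initial value of $\phi_j$ plus all its changes of kind 1 is at most $1/Z_j^0$.

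\emph{Kind 2: $P_j\ne P$ and $|P_j|\ge h$.} Let $G$ be the class of $j$. By Claim \ref{cl:classes}(a), all jobs of $G(\ell)$ undergo a change of kind 2, with the same piece $P'$ containing $t$. Their total change is
\[
\frac{\omega(P')}{|P'|}\sum_{j\in G(\ell)}\Big(\frac{1-y_j}{Z_j'}-\frac1{Z_j}\Big)=\frac{\omega(P')}{|P'|}\sum_{j\in G(\ell)}\frac{x_j-y_j}{Z_j'} .
\]
Let $Z^*=\max_{j\in G(\ell)}Z_j'$. By \eqref{eq:last}, $Z_j'\ge Q/8$ and $x_j\le8g/Q$. With Claim \ref{cl:classes}(a), this gives $0\le1/Z_j'-1/Z^*\le128h/Q^2$. By Lemma \ref{lem:round},
\begin{align*}
\sum_{j\in G(\ell)}\frac{x_j-y_j}{Z_j'}
&\le\frac1{Z^*}\sum_{j\in G(\ell)}(x_j-y_j)+\sum_{j\in G(\ell)}x_j\Big(\frac1{Z_j'}-\frac1{Z^*}\Big)\\
&\le\frac8Q+|G(\ell)|\,\frac{1024gh}{Q^3}
\ \le\ \frac8Q+\frac{1024}{K}\sum_{j\in G(\ell)}\frac1{|W_j|}.
\end{align*}
The last step uses $gh=K^3/4$ and $|W_j|<4Q$. The factor $\omega(P')/|P'|$ lies in $(0,1)$. By Claim \ref{cl:classes}(c), the changes of kind 2 in one round therefore total at most $(320+1024\rho)/K$.

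\emph{Kind 3: $P_j=P$.} Then $P$ is the unique $g$-cell containing $t$. If $G$ is the class of $j$, all jobs of $G(\ell)$ undergo a change of this kind, with total $\sum_{j\in G(\ell)}(y_j-x_j)/g<1/g$. By Claim \ref{cl:classes}(b), the changes of kind 3 in one round total at most $5Q/(gh)=20/K$.

Summing over the rounds and using \eqref{eq:Z0} and $\rho\le1$, the final value of $\sum_j\phi_j$ is at most
\[
\rho+\frac{4\kappa+12}{K}+2(\kappa+1)\frac{1364}{K}\le\rho+\frac{3300\,\kappa}{K}.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{No-wait scheduling for arbitrary periods}\label{alg:main}
$D_j\leftarrow W_j$ for every job whose period is a power of two\;
divide the other jobs into the sets $F_\kappa=\{j:4^\kappa\le|W_j|<4^{\kappa+1}\}$\;
run $\Peel(F_\kappa,2^\kappa)$ on each nonempty $F_\kappa$\;
apply Lemma \ref{lem:descent} to all jobs, with the chain $1,2,4,\dots,2^{\lfloor\log_2p_{\max}\rfloor}$\;
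give each job the color of its $1$-cell\;
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that a set $\cS$ of streams with arbitrary integer periods on a daisy chain has a no-wait schedule if either
\begin{itemize}
\item[(i)] $U\le1-13w(w-1)/p$, or
\item[(ii)] $U\le1-C\log_2\hat p/\sqrt{\hat p}$, read as $U\le1$ if all periods are powers of two.
\end{itemize}
In both cases there is a schedule in which the layer of any given job can be computed deterministically in time polynomial in $n$, $|\cS|$ and $p_{\max}$.
\end{theorem}
\begin{proof}
Existence under (i) is Lemma \ref{lem:width}. If all periods are powers of two, (ii) coincides with (i). Otherwise take $C\ge32$, so that (ii) forces $\hat p\ge4^5$. Every nonempty $F_\kappa$ in Algorithm \ref{alg:main} then has $\kappa\ge\kappa_0:=\lfloor\log_4\hat p\rfloor\ge5$. Let $F$ be the set of all jobs. By Lemma \ref{lem:peel}, for all $\ell$ and $t$,
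\[
\sum_{j\in F(\ell):\,t\in D_j}\frac1{|D_j|}\le U+3300\sum_{\kappa\ge\kappa_0}\frac{\kappa}{2^\kappa}=U+\frac{6600(\kappa_0+1)}{2^{\kappa_0}} .
\]
Since $2^{\kappa_0}>\sqrt{\hat p}/2$, this is at most $1$ for a suitable absolute $C$. By Lemma \ref{lem:descent}, each color is then used at most once at each port, so the coloring is good.

It remains to bound the running time. A minimum partition of the periods into chains is found by bipartite matching. Both constructions take each job through $O(\log(2p_{\max}))$ stages. In a stage, the jobs are divided into groups according to their current cell, block or class. The windows in a group share a layer, so a group has at most $|\cS|$ jobs. We process a group by a fixed deterministic routine, with its jobs ordered by stream. The routine calls Lemma \ref{lem:round} at most $p_{\max}$ times and uses no information about other groups.

By induction on the stages, the color of $j$ depends only on the jobs whose windows lie within distance $O(p_{\max}\log(2p_{\max}))$ of $W_j$. It can thus be found by running the construction on these polynomially many jobs. Layers have $O(|\cS|\log(2p_{\max}))$ bits, so the total time is polynomial.
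\end{proof}

\begin{remark}
The shape of the routes is used only in Lemma \ref{lem:round}. Hence (i) and (ii) guarantee a good coloring for any system of routes whose port--stream incidence matrix is totally unimodular. This includes a star or crossbar switch, where each stream uses one input link and one output link.
\end{remark}

\section{Hardness and Lower Bounds}\label{sec:limits}
\subsection{When is the utilization test exact?}
Fix coprime integers $a,b\ge2$. With periods $ak$ and $bk$, the hyperperiod $H=abk$ consists of $b$ cells of length $ak$, called \emph{A-cells}. It also consists of $a$ cells of length $bk$, called \emph{B-cells}. Which cells meet does not depend on $k$.

We use an auxiliary problem, \textsc{Cells}$(a,b)$. Its input is a list of \emph{clauses}. Each clause has $b$ \emph{entries}, and each entry is a variable, with repetitions allowed. A solution gives each variable a B-cell such that, in every clause, the entries can be matched bijectively to the A-cells with each entry's B-cell meeting its A-cell.

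\begin{lemma}\label{lem:cells}
\textsc{Cells}$(a,b)$ is NP-hard if $a=2$ or $a>b\ge3$.
\end{lemma}
\begin{proof}
For fixed $r\ge2$, it is NP-hard to decide whether variables can be $r$-colored so that none of a given list of triples $(u,v,z)$ is monochromatic. For $r=2$ this is set splitting with sets of size at most three. For $r\ge3$, triples $(u,v,v)$ encode graph $r$-coloring \cite{garey}.

We turn each triple into a clause, padded to length $b$ with new variables that occur only once. A padding variable can be matched to any A-cell, so only the other entries matter.

Suppose $a=2$, and write $b=2c-1$ with $c\ge2$. Each of the two B-cells meets $c$ A-cells. Take $r=2$, identify colors with B-cells, and use the entries $u$, $v$ and $c-1$ copies of $z$. By Hall's theorem, these $c+1\le b$ entries can be matched to distinct A-cells exactly when they do not all have the same B-cell.

Suppose $a>b\ge3$. Take $r=b-1$ and use the entries $u,v,z$. By coprimality, for each $1\le i<b$ some B-cell meets both the $i$-th and the $(i+1)$-th A-cell. Give this B-cell to the variables of color $i$. A triple that is not monochromatic then satisfies Hall's condition. Conversely, B-cells are shorter than A-cells, so each lies within the union of A-cells $i$ and $i+1$ for some $1\le i<b$. Given a solution, color each variable with such an $i$. Three entries of one color would have only two A-cells available, so no triple is monochromatic.
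\end{proof}

\begin{theorem}\label{thm:hard}
Fix a finite set $\cR$ of positive integers. Consider daisy-chain instances whose periods lie in $k\cR$, where the integer $k$ is part of the input. If $\cR$ is a divisibility chain, a no-wait schedule exists if and only if $U\le1$. Otherwise, deciding whether one exists is strongly NP-complete, even with $U=1$ and only two distinct periods.
\end{theorem}
\begin{proof}
The first statement is Corollary \ref{cor:chain}. For fixed $\cR$ there are $O(|\cS|)$ jobs, so the problem is in NP. If $\cR$ is not a chain, it contains $\delta a$ and $\delta b$ for some integer $\delta$ and coprime $a,b\ge2$. Name $a$ and $b$ so that Lemma \ref{lem:cells} applies.

\vspace{1ex}
\noindent\textbf{Construction.} Choose integers $1\le\alpha<a$ and $1\le\beta<b$ with $b\alpha-a\beta=1$. Take an instance of \textsc{Cells}$(a,b)$ with clauses $1,\dots,m$ and $\nu$ variables, each of which occurs. Put $k=\nu+m\beta$. We will use the periods $ak$ and $bk$. By taking $\delta$ disjoint copies of the instance we may assume $\delta\mid k$, so these periods lie in $(k/\delta)\cR$.

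Number the entries $1,\dots,N$, where $N=bm$. The ports are $1,\dots,L$, where $L=2N+m+1$, and port $2e$ is the \emph{entry port} of entry $e$. A \emph{bundle} is a set of streams with the same route and period. An A-bundle has period $ak$ and a B-bundle has period $bk$. Create the following bundles.
\begin{itemize}
\item For each variable, a \emph{long} A-bundle of $a-\alpha$ streams on all ports.
\item For each variable, a \emph{link} A-bundle of $\alpha$ streams on each maximal interval of ports that avoids the entry ports of this variable.
\item For each entry $e$ of clause $c$, two B-bundles of $\beta$ streams: $G_e^-$ on ports $1,\dots,2e$ and $G_e^+$ on ports $2e,\dots,2N+c$.
\item For each clause $c$, a \emph{closing} A-bundle of $a\beta$ streams on ports $2N+c+1,\dots,L$.
\end{itemize}
At a non-entry port, each variable contributes utilization $1/k$ and each clause contributes $\beta/k$, for a total of $1$. An entry port has one link bundle fewer and one B-bundle more. Its utilization is $1-\alpha/(ak)+\beta/(bk)=1-1/H$.

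\vspace{1ex}
\noindent\textbf{From a coloring to a solution.} A good coloring uses every color at a non-entry port, and misses exactly one color $z_e$ at port $2e$. For a bundle $G$ of period $p_G$ and an integer $0\le t\le H$, let $M_G(t)$ be the number of its jobs with color less than $t$. Put
\begin{equation}\label{eq:error}
E_G(t)=M_G(t)-|G|\,t/p_G,\qquad f_e(t)=t/H-\ind{z_e<t}.
\end{equation}
Then $E_G$ vanishes at multiples of $p_G$. Counting the colors used at a port gives
\begin{equation}\label{eq:balance}
\sum_{G\text{ using }\ell}E_G(t)=\begin{cases}f_e(t)&\text{if $\ell$ is the entry port of $e$},\\0&\text{if $\ell$ is not an entry port.}\end{cases}
\end{equation}

Let $t$ be a multiple of $bk$, so that only A-bundles contribute to \eqref{eq:balance}. Comparing port $2e$ with ports $2e-1$ and $2e+1$ shows that the link bundle ending at $2e-1$ and the one starting at $2e+1$ both have $E_G(t)=-f_e(t)$. Consecutive entries $e,e'$ of a variable have one link bundle between them, so $f_e(t)=f_{e'}(t)$ for all such $t$. Thus the colors $z_e$ of all entries of a variable lie in one B-cell. Give the variable this B-cell.

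Now let $t=iak$, so that only B-bundles contribute. Comparing ports $2e-1$ and $2e$ gives $E_{G_e^+}(t)=f_e(t)$. Comparing ports $2N+c$ and $2N+c+1$ then gives $\sum_{e\in c}f_e(t)=0$. So exactly $i$ entries of clause $c$ have $z_e<iak$, for each $0\le i\le b$. Hence each A-cell contains $z_e$ for exactly one entry of $c$, which is the required matching.

\vspace{1ex}
\noindent\textbf{From a solution to a coloring.} For each entry $e$, choose a layer $z_e$ in the intersection of its B-cell and its matched A-cell, and define $f_e$ by \eqref{eq:error}. Let $T$ be the set of multiples of $ak$ or $bk$ from $0$ to $H$. We prescribe $E_G$ on $T$, which determines $M_G$ by \eqref{eq:error}. At multiples of $p_G$ put $E_G=0$. At multiples of the other period use the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
Bundle $G$ & $t$ & $E_G(t)$ & $M_G(t)$\\
\midrule
link & $ibk$ & $-f_e(t)$ & $i\beta+\ind{z_e<t}$\\
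long & $ibk$ & $f_e(t)$ & $i(b-\beta)-\ind{z_e<t}$\\
$G_e^-$, $G_e^+$ & $iak$ & $f_e(t)$ & $i\alpha-\ind{z_e<t}$\\
closing & $ibk$ & $0$ & $ib\beta$\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows, $e$ is any entry of the bundle's variable. The choice does not matter, since all its $z_e$ lie in one B-cell. The two prescriptions agree at $0$ and $H$, where $f_e=0$.

Each $M_G$ is integral, and it is nondecreasing along the multiples of either period. Moreover $|E_G|<1$, and $E_G=0$ at multiples of $p_G$. So between a multiple of one period and a multiple of the other, the increment of $M_G$ is an integer greater than $-1$. Hence $M_G$ is nondecreasing on $T$.

For consecutive points $t<t'$ of $T$, we can therefore send $M_G(t')-M_G(t)$ jobs of $G$ to the block $[t,t')$. The blocks within one window of $G$ take exactly the $|G|$ jobs having that window.

Equation \eqref{eq:balance} holds on $T$. Indeed, at a non-entry port the link and long bundles of each variable cancel. Each clause has either no B-bundle there or one per entry, and $\sum_{e\in c}f_e(iak)=0$ by the matching. At port $2e$, the missing link bundle or the extra B-bundle leaves the sum $f_e(t)$. So at each port the number of jobs sent to blocks before $t\in T$ is $t$, or $t-\ind{z_e<t}$ at port $2e$. No block receives more jobs at a port than its length, and Lemma \ref{lem:split}(a) completes a good coloring.

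All numbers in the construction are polynomially bounded, so the hardness is strong.
\end{proof}

\subsection{Spare capacity is necessary}
We use Schmidt's theorem on irregularities of distribution \cite{schmidt}. It gives a constant $c_0>0$ such that, for every $N\ge2$ and all $\xi_1,\dots,\xi_N$ in the real interval $[0,1)$, there are $1\le\nu\le N$ and $0\le\tau\le1$ with
\[
\big|\,|\{i\le\nu:\xi_i<\tau\}|-\nu\tau\,\big|\ge c_0\ln N .
\]

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $m_0$ with the following property. For all integers $m\ge m_0$ and $k\ge1$, some daisy-chain instance with periods in $k\cdot\{m,\dots,3m\}$, smallest period $p=mk$ and $U\le1-c\ln m/p$ has no no-wait schedule.
\end{theorem}
\begin{proof}
Let $N=\lfloor\sqrt m\rfloor$ and $\gamma=(c_0/2)\ln N$. The ports are the integer pairs $(\nu,\lambda)$ with $1\le\nu\le N$ and $m\le\lambda\le3m$, in lexicographic order. Streams $s_1,\dots,s_N$ have period $p=mk$, and $s_i$ uses all ports with $\nu\ge i$. Port $(\nu,\lambda)$ also carries $\lambda k-\lceil\nu\lambda/m+\gamma\rceil$ streams of period $\lambda k$ that use no other port. This number is positive for large $m$, and $U\le1-\gamma/(3p)$.

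Suppose a schedule exists. Counting frames at port $(\nu,\lambda)$ shows that
\begin{equation}\label{eq:room}
\text{each $\lambda k$-cell contains at most $\lceil\nu\lambda/m+\gamma\rceil$ frames of $s_1,\dots,s_\nu$.}
\end{equation}
Let $(N+1+\xi_i)p$ be the layer of $s_i$ in $[(N+1)p,(N+2)p)$, and take $\nu,\tau$ from Schmidt's theorem. According to the sign of the discrepancy, one of the real intervals
\[
[Np,(N+1+\tau)p)\qquad\text{and}\qquad[(N+1+\tau)p,(N+3)p)
\]
contains at least $2\gamma$ more frames of $s_1,\dots,s_\nu$ than $\nu/p$ times its length. Write it as $J=[uk,(u+\sigma)k)$. Then $m\le\sigma\le2m$ and $Nm\le u\le(N+2)m$, and $J$ contains at least $\nu\sigma/m+2\gamma$ of these frames.

We find a slightly longer cell that contains $J$. Put $\Lambda=\sigma+N+3$, $i=\lfloor u/\Lambda\rfloor$ and $\lambda=\lfloor u/i\rfloor$. For large $m$ we have $N/3\le i\le N+2$, and
\[
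\sigma+N+2<\lambda<\Lambda(1+1/i)=\sigma+O(N).
\]
In particular $m\le\lambda\le3m$. Also $u-i<i\lambda\le u$, so $(i+1)\lambda>u+\sigma$. Thus $J$ lies in the $\lambda k$-cell that starts at $i\lambda k$. Since $\nu N\le m$, \eqref{eq:room} allows at most $\nu\sigma/m+\gamma+O(1)$ frames in $J$, with an absolute implied constant. This is a contradiction for large $m$.
\end{proof}

For $k=1$, the theorem shows that spare capacity $\Omega(\log p/p)$ can be necessary. For fixed $m$ and growing $k$, the instances have $w\le2m+1$. So the order $1/p$ in Theorem \ref{thm:main}(i) is optimal for every sufficiently large fixed bound on $w$.

\section{Conclusion}\label{sec:conclusion}
For unit-length frames on a daisy chain, the restriction to power-of-two periods can be removed at a cost in utilization that vanishes as the smallest period grows. For a fixed set of period ratios, the utilization test is exact when the ratios form a divisibility chain, and schedulability is strongly NP-complete otherwise.

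The worst-case spare capacity for arbitrary periods lies between $\Omega(\log p/p)$ and $O(\log p/\sqrt p)$, and we have not determined its order. It would also be useful to reduce the constant $C$, and to find the best utilization guarantee that holds for all periods, including small ones.

\begin{thebibliography}{99}
\bibitem{source} Q.~Li, H.~Liu, H.~Liu, Y.~Wang. Solving no-wait scheduling for time-sensitive networks with daisy-chain topology. arXiv:2602.23700, 2026.
\bibitem{durr} F.~D\"urr, N.~G.~Nayak. No-wait packet scheduling for IEEE time-sensitive networks (TSN). In \emph{Proc.\ RTNS}, 203--212, 2016.
\bibitem{liu} C.~L.~Liu, J.~W.~Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. \emph{J.\ ACM} 20, 46--61, 1973.
\bibitem{barnoy} A.~Bar-Noy, A.~Mayer, B.~Schieber, M.~Sudan. Guaranteeing fair service to persistent dependent tasks. \emph{SIAM J.\ Comput.} 27, 1168--1189, 1998.
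\bibitem{giles} J.~Giles, B.~Hajek. Scheduling multirate periodic traffic in a packet switch. In \emph{Proc.\ Conference on Information Sciences and Systems}, 1997.
\bibitem{mendoza} M.~Mendoza-Cadena, A.~Merino, M.~A.~Nielsen, K.~Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826, 2026.
\bibitem{gasieniec} L.~G\c{a}sieniec, T.~Jurdzi\'nski, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min, T.~Radzik. Perpetual maintenance of machines with different urgency requirements. arXiv:2202.01567, 2022.
\bibitem{bonomo} F.~Bonomo, G.~Dur\'an, J.~Marenco. Exploring the complexity boundary between coloring and list-coloring. \emph{Ann.\ Oper.\ Res.} 169, 3--16, 2009.
\bibitem{fulkerson} D.~R.~Fulkerson, O.~A.~Gross. Incidence matrices and interval graphs. \emph{Pacific J.\ Math.} 15, 835--855, 1965.
\bibitem{antoniadis} A.~Antoniadis, F.~H\"uffner, P.~Lenzner, C.~Moldenhauer, A.~Souza. Balanced interval coloring. In \emph{Proc.\ STACS}, 2011. arXiv:1012.3932.
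\bibitem{correa} J.~R.~Correa, M.~X.~Goemans. Improved bounds on nonblocking 3-stage Clos networks. \emph{SIAM J.\ Comput.} 37, 870--894, 2007.
\bibitem{garey} M.~R.~Garey, D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979. Problems GT4 and SP4.
\bibitem{schmidt} W.~M.~Schmidt. Irregularities of distribution, VII. \emph{Acta Arith.} 21, 45--50, 1972.
\end{thebibliography}

\end{document}
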